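\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NC}{\mathit{NC}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\begin{document}

\title[Small eigenvalues for products of random channels]
{Gaussianization of the free sphere and small eigenvalues for products of
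random quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Collins and Nechita [\textit{Ann. Appl. Probab.} \textbf{21} (2011)
1136--1179] showed that a Bell state of growing rank, sent through two
independent random quantum channels, has a free Poisson output spectrum. They
asked about the limit law which replaces it when the rank $d$ is fixed. In
this paper, we determine the mass of this law near the origin, when the output
and the environment have asymptotically equal dimensions. For $d=2$, the mass
of $[0,x]$ is of exact order $x^{1/3}$, so that even the free Poisson exponent
$1/2$ is lost. For every $d\geq3$, it is asymptotic to $\sqrt{d/(d-2)}$ times
the free Poisson mass. This gives the behavior at $-\infty$ of the generating
function of the meander polynomials at every integer loop weight $d\geq2$. The
constant comes from an exact Gaussianization: for $d\geq3$, an explicit
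bounded congruence turns $d$ free semicircular elements into the coordinates
of the free sphere. No such congruence exists for $d\leq2$.
\end{abstract}

\maketitle

\section{Introduction}

In the paper \cite{CN}, Collins and Nechita studied the outputs of random
quantum channels whose output and environment are both large. The present work
is about the limits of one of their universality results, and about the
question which they raised after it.

Let us recall the model. A \textit{random quantum channel}
$\Phi:\M_d(\C)\to\M_n(\C)$ is obtained by applying a Haar-distributed isometry
$\C^d\to\C^n\otimes\C^k$ and tracing out $\C^k$. Take two independent such
channels, let $E_d$ be the Bell state on $\C^d\otimes\C^d$, and put
\[
Z=[\Phi_1\otimes\Phi_2](E_d).
\]
Let $n\to\infty$ with $k\sim cn$. If $d\to\infty$, however slowly, the
spectral distribution of $c^2n^2Z$ converges to the free Poisson law of
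parameter $c^2$ \cite[Theorem 6.3 and Remark 6.5]{CN}. If $d$ is fixed, there
is a different limit, known through its moments \cite[Proposition 6.6]{CN},
and \cite[Question 6.7]{CN} asks what this distribution is.

We assume throughout that $c=1$. This is the value for which the free Poisson
law has a hard edge: it gives to $[0,x]$ a mass asymptotic to
$\frac2\pi\sqrt x$. We call $\mu_d$ the limit law of $n^2Z$ for fixed $d$. Its
moments are
\begin{equation}\label{eq:moments}
\int x^p\,d\mu_d(x)=\sum_{\alpha,\beta\in\NC(p)}d^{-|\alpha^{-1}\beta|}
=d^{-p}M_p(d).
\end{equation}
Here noncrossing partitions are seen as permutations, $|\cdot|$ is the length,
and $M_p$ is the \textit{meander polynomial} of \cite{DGG}, which counts pairs
of noncrossing pairings of $2p$ points with a weight $d$ for each loop. For
the second equality, see \cite[Proposition 3.1]{FN}. Our main result is the
following.

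\begin{theorem}\label{thm:main}
The laws $\mu_d$ behave as follows near the origin:
\begin{itemize}
\item there is a constant $C$ such that
\[
C^{-1}x^{1/3}\leq\mu_2([0,x])\leq Cx^{1/3},\qquad 0<x\leq1;
\]
\item for every integer $d\geq3$,
\[
\mu_d([0,x])\sim\frac2\pi\sqrt{\frac{d}{d-2}}\,\sqrt x\qquad\text{as }x\to0.
\]
\end{itemize}
\end{theorem}

Thus the free Poisson exponent survives down to $d=3$, and the lower bound for
$d=2$ shows that it goes no further. Since $\mu_1$ is the law of a product of
two independent free Poisson variables, $\mu_1([0,x])$ is of order
$\sqrt x\log(1/x)$. A single entangled pair of qubits therefore produces more
very small eigenvalues than a product input or a Bell state of any higher
rank.

\begin{corollary}\label{cor:meander}
Let $d\geq2$ be an integer, and let $\mathsf M_d$ be the analytic continuation
of $\sum_{p\geq0}M_p(d)z^p$ along the negative axis. As $t\to+\infty$, the
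function $\mathsf M_2(-t)$ is of exact order $t^{-1/3}$, and
\[
\mathsf M_d(-t)\sim\frac1{\sqrt{(d-2)t}}\qquad\text{for }d\geq3.
\]
\end{corollary}

The Gaussianization method of \cite{CN} rests on the fact that a normalized
Gaussian vector is uniform on the sphere. The constant $d-2$ comes from a free
version of this fact. The coordinates of the \textit{free sphere} \cite{BG}
are the entries $u_{11},\ldots,u_{d1}$ of one column of the free orthogonal
quantum group $O_d^+$, with their distribution under the Haar state.

\begin{theorem}\label{thm:sphere}
Let $s_1,\ldots,s_d$ be free standard semicircular elements, generating a
tracial von Neumann algebra $(\A,\tau)$. There is a positive invertible
$U\in\A$ such that the elements
\[
x_i=U^{1/2}s_iU^{1/2}\qquad\text{satisfy}\qquad x_1^2+\cdots+x_d^2=1
\]
if and only if $d\geq3$. For $d\geq3$, one such $U$ is given by the norm
convergent series \eqref{eq:U}. It has trace $(d-2)^{-1/2}$, and the
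corresponding $x_1,\ldots,x_d$ have the joint distribution of the coordinates
of the free sphere.
\end{theorem}

Let us compare these statements with earlier work. The measure $\mu_d$ is the
law of $H^2/d$, where $H=\sum_is_i\otimes s_i$. The law of $H$ was found by
Fukuda and \'Sniady \cite{FS} for partial transposes of random states of rank
$d$, and by Lancien, Oliveira Santos and Youssef \cite{LOY} for self-adjoint
random channels with $d$ Kraus operators. These papers identify the limit
through its moments or through $H$, and \cite{FN} computes the leading
coefficients of $M_p$. To our knowledge, the behavior at the origin was not
known for any $d\geq2$.

Much more is known about $\sum_is_i\otimes b_i$ when the $b_i$ are matrices of
fixed size. Kr\"uger and Renfrew \cite{KR} classified the singularities at the
origin for block variance profiles, and Mai and Speicher \cite{MaS} related
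the determinant to the operator scaling of Gurvits \cite{Gu}. The closest work
is that of Kargin \cite{Ka}, who describes the singularity for $d=2$ in terms
of the poles of the inverse pencil. For a generic pair of matrices of fixed
size the density is bounded at the origin, so the exponent $1/3$ appears only
in the infinite-dimensional limit. As for Theorem~\ref{thm:sphere}, the
rescaled coordinates of the free sphere were known to become semicircular as
$d\to\infty$ \cite{BC,Br}. Our relation is exact at each $d\geq3$.

We do not obtain a closed formula for $\mu_d$, nor an asymptotic constant for
$d=2$. In this sense, our answer to the question of \cite{CN} is a partial
one.

The two parts of Theorem~\ref{thm:main} need different methods. For $d\geq3$,
we solve the equation for the operator-valued Cauchy transform of $H$
explicitly at the origin, by Wick calculus. For $d=2$, the upper bound comes
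from an integral formula for a right inverse of a rectangular Gaussian model.
For the lower bound, we deform a triangular model holomorphically until many
of its eigenvalues collide. The inverse then acquires a large residue, which
subharmonicity turns into a bound for the original model.

The plan of the paper is the following. Section~\ref{sec:prelim} collects
facts on Wick products and noncrossing pairings. In Section~\ref{sec:gauss} we
construct $U$, and in Section~\ref{sec:three} we apply it to the case
$d\geq3$. Section~\ref{sec:two}, which does not use this construction, treats
the case $d=2$. One moment computation is left to the Appendix.

\section{Free Wick calculus and noncrossing pairings}\label{sec:prelim}

This section fixes the notation and gives two models for $\mu_d$. For
matrices, $\Tr$ is the trace, $\tr$ the normalized trace and $\|\cdot\|_2$ the
(unnormalized) Hilbert--Schmidt norm. All Gaussian matrices are complex and
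centered, with independent entries.

\subsection{Wick products}

We realize $s_i=\ell_i+\ell_i^*$ on the full Fock space
$\mathcal F=\bigoplus_{p\geq0}(\C^d)^{\otimes p}$, where
$\ell_i\xi=e_i\otimes\xi$. The trace $\tau$ is the vector state of the vacuum
$\Omega$. For $\bi=(i_1,\ldots,i_p)$, we write
$e_\bi=e_{i_1}\otimes\cdots\otimes e_{i_p}$.

For a tensor $\xi$ with $p$ legs, the \textit{Wick product} $W(\xi)$ is the
polynomial in the $s_i$ such that $W(\xi)\Omega=\xi$. Its adjoint is obtained
by conjugating $\xi$ and reversing the order of the legs. If $\chi$ has $q$
legs, let $\xi\frown_l\chi$ be the nested contraction of the last $l$ legs of
$\xi$ with the first $l$ legs of $\chi$. Then
$\|\xi\frown_l\chi\|\leq\|\xi\|\|\chi\|$, and (see \cite[Section 5.3]{BS})
\begin{equation}\label{eq:wick}
W(\xi)W(\chi)=\sum_{l=0}^{\min(p,q)}W(\xi\frown_l\chi),
\qquad \|W(\xi)\|\leq(p+1)\|\xi\|.
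\end{equation}

\subsection{Noncrossing pairings}

For a noncrossing pairing $\pi\in\NC_2(2m)$, let $\delta_\pi$ be the sum of
the $e_\bi$ such that $\bi$ is constant on the pairs of $\pi$. Let $\T_m$ be
the span of these tensors. We shall use the formulas
\begin{equation}\label{eq:pairings}
\tau(s_{i_1}\cdots s_{i_{2m}})=\sum_{\pi}\delta_\pi(\bi),
\qquad M_m(d)=\sum_{\pi,\sigma}\langle\delta_\pi,\delta_\sigma\rangle.
\end{equation}
A planar contraction of noncrossing pairings is a multiple of a noncrossing
pairing. By \eqref{eq:wick}, the span $\mathcal P$ of the spaces $W(\T_m)$ is
therefore a unital $*$-algebra. It is the Temperley--Lieb algebra of
\cite{GJS}.

Let $C_j$ denote the contraction of the legs $j$ and $j+1$. It maps $\T_m$ to
$\T_{m-1}$, and $C_j^*$ inserts the pair $\{j,j+1\}$. Every noncrossing
pairing contains a pair of neighbors, so for $m\geq1$,
\begin{equation}\label{eq:caps}
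\xi\in\T_m\quad\text{and}\quad C_1\xi=\cdots=C_{2m-1}\xi=0
\qquad\Longrightarrow\qquad\xi=0.
\end{equation}

Let $h_m$ be the orthogonal projection of $e_1^{\otimes2m}$ on $\T_m$. It is
the unique element of $\T_m$ such that $\langle h_m,\delta_\pi\rangle=1$ for
all $\pi$. By the Weingarten formula of Banica and Collins \cite{BC}, the Haar
state of $O_d^+$ takes the value $h_m(\bi)$ on $u_{i_11}\cdots u_{i_{2m}1}$,
and it vanishes on such words of odd length.

\begin{lemma}\label{lem:h}
The tensor $h_m$ is real, and it is invariant under cyclic rotation and under
reversal of its legs. Moreover, $C_jh_m=h_{m-1}$ for $1\leq j<2m$, and
\[
\|h_m\|^2\leq\bigl(4(d-1)/d^2\bigr)^m\qquad\text{for }d\geq2.
\]
\end{lemma}

\begin{proof}
All the claims except the last follow from the characterization of $h_m$. Let
$g_1,\ldots,g_d$ be the generators of the free product of $d$ groups of order
two. Put $\xi(\bi)=d^{-m}$ if $g_{i_1}\cdots g_{i_{2m}}=1$, and $\xi(\bi)=0$
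otherwise. Then $\langle\xi,\delta_\pi\rangle=1$ for all $\pi$, so $h_m$ is
the projection of $\xi$ on $\T_m$. The number $\|\xi\|^2$ is the return
probability at time $2m$ of the simple random walk on the $d$-regular tree,
whose spectral radius is $2\sqrt{d-1}/d$ \cite{Ke}.
\end{proof}

\subsection{Two models for the limit law}

Let $\nu_d$ be the image of $\mu_d$ under multiplication by $d$. Its moments
are the numbers $M_p(d)$.

\begin{lemma}\label{lem:models}
The measure $\nu_d$ is the law of $H^2$ under $\tau\otimes\tau$, where
$H=\sum_is_i\otimes s_i$. If $A_i,B_i$ are independent $n\times n$ Gaussian
matrices with entries of variance $1/n$, and $X=\sum_{i=1}^dA_i\otimes B_i$,
then the empirical spectral distribution of $XX^*$ converges in probability to
$\nu_d$.
\end{lemma}

\begin{proof}
By \eqref{eq:pairings}, the moment of order $2p$ of $H$ is
$\sum_\bi\tau(s_{i_1}\cdots s_{i_{2p}})^2=M_p(d)$. Similarly,
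\[
\tr(XX^*)^p=\sum_\bi\tr(A_{i_1}A_{i_2}^*\cdots A_{i_{2p}}^*)
\tr(B_{i_1}B_{i_2}^*\cdots B_{i_{2p}}^*).
\]
Independent Gaussian matrices converge to a free circular system \cite{MiS},
and a noncrossing pairing always joins odd points to even points. Hence each
trace on the right tends to $\sum_\pi\delta_\pi(\bi)$.
\end{proof}

\section{Gaussianization of the free sphere}\label{sec:gauss}

In this section, $d\geq3$. We write $\Gamma(y)=\sum_is_iys_i$, and we look for
a positive solution of $\Gamma(U)=U^{-1}$.

\subsection{The scaling operator}

By Lemma~\ref{lem:h}, the norms $\|h_m\|$ decay exponentially. By
\eqref{eq:wick}, the following series converges in norm:
\begin{equation}\label{eq:U}
V=\sum_{m\geq0}(-1)^mW(h_m),\qquad U=\frac{V}{\sqrt{d-2}}.
\end{equation}
Note that $\tau(V)=1$.

\begin{proposition}\label{prop:V}
The operator $V$ is positive and invertible, and $V\Gamma(V)=d-2$.
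\end{proposition}

\begin{proof}
We begin with positivity. The Wick products $W(e_1^{\otimes p})$ are the
Chebyshev polynomials in $s_1$, with generating function $(1-zs_1+z^2)^{-1}$.
Averaging over $z=\pm\mathrm i\sqrt r$, where $0<r<1$, gives
\[
\sum_{m\geq0}(-r)^mW(e_1^{\otimes2m})=\frac{1-r}{(1-r)^2+rs_1^2}\geq0.
\]
The trace-preserving conditional expectation on the weak closure of
$\mathcal P$ sends $W(e_1^{\otimes2m})$ to $W(h_m)$. Applying it and letting
$r\to1$, we get $V\geq0$.

Next we compute $\Gamma(V)$. Write $V=\sum_pW(\xi_p)$, with
$\xi_{2m}=(-1)^mh_m$ and $\xi_p=0$ for odd $p$. Put
$\xi^\cup=\sum_ie_i\otimes\xi\otimes e_i$. By \eqref{eq:wick} and the rotation
invariance of $h_m$,
\[
\Gamma(W(h_m))=W(h_m^\cup)+2W(h_m)+W(h_{m-1})\quad(m\geq1),
\qquad\Gamma(1)=W(h_0^\cup)+d.
\]
Hence $\Gamma(V)=\sum_pW(\chi_p)$, where $\chi_0=d-1$, $\chi_1=0$ and
$\chi_p=\xi_p+\xi_{p-2}^\cup$ for $p\geq2$. We claim that for $1\leq j<p$,
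\begin{equation}\label{eq:rules}
C_j\xi_p=-\xi_{p-2},\qquad
C_j\chi_p=(-1+\mathbf 1_{j=1}+\mathbf 1_{j=p-1})\chi_{p-2}.
\end{equation}
The first rule is in Lemma~\ref{lem:h}. For the second, we have
$C_1\chi_2=-1+d$. For even $p\geq4$, the tensor $C_j\xi_{p-2}^\cup$ equals
$-\xi_{p-4}^\cup$ if $1<j<p-1$. If $j=1$ or $j=p-1$, it is a rotation of
$\xi_{p-2}$, so it equals $\xi_{p-2}$. This proves \eqref{eq:rules}.

By \eqref{eq:wick}, we have $V\Gamma(V)=\sum_pW(F_p)$, with
\[
F_p=\sum_{a+b=p}\Sigma(a,b),\qquad
\Sigma(a,b)=\sum_{l\geq0}\xi_{a+l}\frown_l\chi_{l+b}.
\]
All these sums converge absolutely. Moreover, $F_p=0$ for odd $p$, and
$F_{2m}\in\T_m$. Fix $1\leq j<p$. In $\Sigma(a,b)$, the contraction $C_j$ acts
on $\xi$ if $a>j$, increases $l$ by one if $a=j$, and acts on $\chi$ if $a<j$.
In the last case it involves the first leg of $\chi$ only when $l=0$ and
$a=j-1$, and it involves the last leg only when $j=p-1$. With
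$\omega=\xi_{j-1}\otimes\chi_{p-j-1}$, the rules \eqref{eq:rules} give
\[
C_j\Sigma(a,b)=
\begin{cases}
-\Sigma(a-2,b),&\text{if }a>j,\\
\Sigma(j-1,b-1)-\omega,&\text{if }a=j,\\
(-1+\mathbf 1_{j=p-1})\Sigma(a,b-2)+\mathbf 1_{a=j-1}\,\omega,&\text{if }a<j.
\end{cases}
\]
When we sum over $a$, the two terms $\omega$ cancel, and we find
\[
C_jF_p=(-1+\mathbf 1_{j=p-1})F_{p-2}.
\]
In particular, $C_1F_2=0$. By \eqref{eq:caps} and induction, $F_{2m}=0$ for
all $m\geq1$.

It remains to compute the scalar $F_0$. By Lemma~\ref{lem:h},
$\langle h_m,h_{m-1}^\cup\rangle=\|h_{m-1}\|^2$, so the sum telescopes:
\[
F_0=d-1+\sum_{m\geq1}\bigl(\|h_m\|^2-\|h_{m-1}\|^2\bigr)=d-2.
\]
Since $V$ and $\Gamma(V)$ are self-adjoint, $V$ is invertible.
\end{proof}

\subsection{The joint distribution}

\begin{proof}[Proof of Theorem~\ref{thm:sphere} for $d\geq3$]
By Proposition~\ref{prop:V}, $\Gamma(U)=U^{-1}$, which means that
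$\sum_ix_i^2=1$. Also, $\tau(U)=(d-2)^{-1/2}$.

For $y\in\mathcal P$, the tensor $\bi\mapsto\tau(ys_{i_1}\cdots ys_{i_p})$ is
obtained by planar contractions of noncrossing pairings. It thus belongs to
$\T_m$ if $p=2m$, and it vanishes if $p$ is odd. Letting $y\to U$, we see that
the same holds for $\bi\mapsto\tau(x_{i_1}\cdots x_{i_p})$. Removing pairs of
neighbors one at a time, we get
\begin{equation}\label{eq:collapse}
\sum_\bi\delta_\pi(\bi)\,x_{i_1}\cdots x_{i_{2m}}=1,\qquad\pi\in\NC_2(2m).
\end{equation}
Therefore $\tau(x_{i_1}\cdots x_{i_{2m}})=h_m(\bi)$, as required.
\end{proof}

\section{Application of Gaussianization: Bell states of rank at least three}
\label{sec:three}

\subsection{The resolvent}

In this subsection, $d$ is arbitrary. For $\Im z>0$, let
$G(z)=(\tau\otimes\id)[(z-H)^{-1}]$. The operator $H$ is an $\A$-valued
semicircular element with covariance $\Gamma$, so that
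$G(z)^{-1}=z-\Gamma(G(z))$; see \cite[Chapters 9 and 10]{MiS}. Odd functions
of $H$ are annihilated by $\tau\otimes\id$. Hence, for $\eta>0$, we have
$G(\mathrm i\eta)=-\mathrm iU_\eta$, where
\begin{equation}\label{eq:dyson}
U_\eta=(\tau\otimes\id)\Bigl[\frac{\eta}{\eta^2+H^2}\Bigr],
\qquad U_\eta^{-1}=\eta+\Gamma(U_\eta).
\end{equation}
The symmetry between the two tensor factors gives a second relation.

\begin{lemma}\label{lem:coeff}
Let $a_i=U_\eta^{1/2}s_iU_\eta^{1/2}$. Then $\sum_ia_i^2=1-\eta U_\eta$, and
for every word $\bi$ of length $2m$,
\[
\langle U_\eta\Omega,e_\bi\rangle=(-1)^m\tau(U_\eta a_{i_1}\cdots a_{i_{2m}}).
\]
\end{lemma}

\begin{proof}
The first identity is \eqref{eq:dyson}. Write $G=G(z)$. For large $|z|$, the
series over all words
\[
\Xi=\sum_\bi e_\bi\otimes\Xi_\bi,\qquad
\Xi_\bi=Gs_{i_1}G\cdots s_{i_p}G\,\Omega,
\]
converges in $\mathcal F\otimes\mathcal F$. For a nonempty word, the component
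of $(z-H)\Xi$ along $e_\bi$ is
\[
(z-\Gamma(G))\,\Xi_\bi-s_{i_1}\Xi_{(i_2,\ldots,i_p)}=0.
\]
For the empty word, it is $\Omega$. Thus
$\Xi=(z-H)^{-1}(\Omega\otimes\Omega)$. Since $H$ is invariant under the
exchange of the two factors, $G$ is also equal to
$(\id\otimes\tau)[(z-H)^{-1}]$. It follows that
\[
\langle G\Omega,e_\bi\rangle=\langle\Xi,e_\bi\otimes\Omega\rangle
=\tau(Gs_{i_1}G\cdots s_{i_p}G).
\]
This identity extends to the upper half-plane by analyticity, and we take
$z=\mathrm i\eta$.
\end{proof}

\begin{lemma}\label{lem:bounded}
Suppose that $U\in\A$ is positive and invertible, and that
$\Gamma(U)=U^{-1}$. Then $\sup_{\eta>0}\|U_\eta\|<\infty$.
\end{lemma}

\begin{proof}
Let $x_i=U^{1/2}s_iU^{1/2}$, $S=\sum_is_i\otimes x_i$ and
$D=1\otimes U^{-1/2}$, so that $H=DSD$. By \eqref{eq:pairings} and
\eqref{eq:collapse}, which only uses $\sum_ix_i^2=1$, the operator
$(\tau\otimes\id)[S^p]$ is the scalar $\tau(s_1^p)$. Hence
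\[
(\tau\otimes\id)\Bigl[\frac\eta{\eta^2+S^2}\Bigr]
=\frac{\sqrt{\eta^2+4}-\eta}2\leq1.
\]
Choose $\gamma>0$ with $U\geq\gamma$ and $U^{-1}\geq\gamma$. Then
\[
\eta^2+H^2=D(\eta^2D^{-2}+SD^2S)D\geq\gamma D(\eta^2+S^2)D.
\]
Inverting this inequality gives $U_\eta\leq U/\gamma$.
\end{proof}

\subsection{Asymptotics at the origin}

\begin{theorem}\label{thm:three}
Let $d\geq3$. For every $\eta>0$,
\[
\int\frac{\eta}{\eta^2+x}\,d\nu_d(x)\leq\frac1{\sqrt{d-2}},
\]
and the left-hand side converges to the right-hand side as $\eta\to0$.
\end{theorem}

\begin{proof}
Let $U$ be given by \eqref{eq:U}. The two sides are $\tau(U_\eta)$ and
$\tau(U)$, and we call $\lambda_\eta$ their ratio. Put
$Y=U^{-1/2}U_\eta U^{-1/2}$. Equation \eqref{eq:dyson} becomes
\begin{equation}\label{eq:Y}
Y^{-1}=\eta U+\sum_ix_iYx_i.
\end{equation}
Left and right multiplication by $Y$ are commuting positive operators on
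$L^2(\A)$. So there is a symmetric positive measure $\sigma$, with compact
support in $(0,\infty)^2$, such that
$\sum_i\tau(x_if(Y)x_ig(Y))=\iint f(u)g(v)\,d\sigma$ for continuous $f,g$.
Using \eqref{eq:Y} and $\sum_ix_i^2=1$, we get
\[
0\leq\iint(uv-1)\log(uv)\,d\sigma
=2\tau\Bigl(Y\log Y\sum_ix_iYx_i-\log Y\Bigr)=-2\eta\,\tau(UY\log Y).
\]
Since $Y\log Y\geq Y-1$, this gives $\tau(U_\eta)=\tau(UY)\leq\tau(U)$. That
is, $\lambda_\eta\leq1$.

By Lemmas~\ref{lem:coeff} and~\ref{lem:bounded}, we have
$\sum_ia_i^2=1+O(\eta)$ in norm. Removing pairs of neighbors as in
\eqref{eq:collapse}, we obtain, for each fixed $\pi\in\NC_2(2m)$,
\[
\langle U_\eta\Omega,\delta_\pi\rangle=(-1)^m\tau(U_\eta)+O(\eta)
=\lambda_\eta\langle U\Omega,\delta_\pi\rangle+O(\eta).
\]
The vectors $(U_\eta-\lambda_\eta U)\Omega$ are bounded, and
$U^{-1}\Omega=\Gamma(U)\Omega$ lies in the closed span of the $\delta_\pi$.
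Taking the inner product with this vector shows that
$\tau(Y)=\lambda_\eta+o(1)$. Finally, the trace of \eqref{eq:Y} reads
$\tau(Y^{-1})=\eta\tau(U)+\tau(Y)$, so that
\[
1\leq\tau(Y)\tau(Y^{-1})=\lambda_\eta^2+o(1).
\]
Therefore $\lambda_\eta\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $d\geq3$]
Define the measures $\nu^y$ by $\nu^y([0,x])=y^{-1/2}\nu_d([0,yx])$. By
Theorem~\ref{thm:three}, for every $u>0$,
\[
\lim_{y\to0}\int\frac{d\nu^y(x)}{u+x}=\frac1{\sqrt{(d-2)u}}
=\int_0^\infty\frac1{u+x}\,\frac{dx}{\pi\sqrt{(d-2)x}}.
\]
The functions $(1+x)/(u+x)$ span a dense subspace of $C([0,\infty])$, so the
finite measures $(1+x)^{-1}d\nu^y$ converge weakly. It follows that
$\nu^y([0,1])\to2/(\pi\sqrt{d-2})$. We conclude with the identity
$\mu_d([0,x])=\nu_d([0,d\cdot x])$.
\end{proof}

\section{Bell states of rank two}\label{sec:two}

\subsection{The model}

For $z,w\in\C^2$, put $[z,w]=z_1w_2-z_2w_1$. We regard a pair of matrices
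$A=(A_1,A_2)$ as one matrix with entries in $\C^2$, and we write
$[A,z]=z_2A_1-z_1A_2$. For two pairs, let
\[
X(A,B)=A_1\otimes B_2-A_2\otimes B_1.
\]
If $A$ and $B$ are Gaussian, this has the same law as the matrix of
Lemma~\ref{lem:models}. For $z$ in the unit sphere $S^3\subset\C^2$, let
$z^\perp=(-\bar z_2,\bar z_1)$. Since $[z,z^\perp]=1$, we have
\begin{equation}\label{eq:rotate}
X(A,B)=[A,z]\otimes[B,z^\perp]-[A,z^\perp]\otimes[B,z].
\end{equation}
Integrals over $S^3$ are taken with respect to the uniform probability
measure. The function $\rho(z,w)=|[z,w]|$ on $S^3\times S^3$ induces the
chordal distance on the projective line. For uniform $w$, the variable
$\rho(z,w)^2$ is uniform on $[0,1]$.

\subsection{The upper bound}

We add a few columns and write down a right inverse. The formula is a variant
of the contour integral of Rosenblum \cite{Ro} for the Sylvester equation.

\begin{proposition}\label{prop:upper}
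For all $x>0$, we have $\nu_2([0,x])\leq4x^{1/3}$.
\end{proposition}

\begin{proof}
Let $A_i,B_i$ be independent $n\times(n+r)$ Gaussian matrices with entries of
variance $1/n$, where $r\geq2$, and let $X=X(A,B)$. We first show that
\begin{equation}\label{eq:inverse}
\E\Tr(XX^*)^{-1}\leq\frac{n^4}{2r^2}.
\end{equation}
Matrices of rank less than $n$ have complex codimension $r+1$. Almost surely,
$[A,z]$ and $[B,z]$ are thus surjective for all $z\in S^3$. Let
$f(a)=a^*(aa^*)^{-1}$, and consider the smooth functions $R(z)=f([A,z])$ and
$S(z)=f([B,z])$. The vector field
\[
\partial=z_2\frac{\partial}{\partial\bar z_1}
-z_1\frac{\partial}{\partial\bar z_2}
\]
is tangent to $S^3$ and divergence free, and it satisfies $\partial z=0$ and
$\partial z^\perp=z$. From $[B,z]S=1$ and an integration by parts, we get
\[
[B,z]\,\partial S=0,\qquad
\int[B,z^\perp]\,\partial S\,dz=-\int[B,z]S\,dz=-1.
\]
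By \eqref{eq:rotate}, the matrix $Y=-\int R\otimes\partial S\,dz$ satisfies
$XY=1$. Hence $\Tr(XX^*)^{-1}\leq\|Y\|_2^2$.

To estimate this norm, expand $f$ in complex Hermite polynomials. Since
$f(e^{\mathrm i\theta}a)=e^{-\mathrm i\theta}f(a)$, only the bidegrees
$(j,j+1)$ in $(a,\bar a)$ occur. Let $c_j$ be the squared $L^2$ norm of the
component of bidegree $(j,j+1)$. The formula for the mean of an inverse
Wishart matrix gives
\[
\sum_{j\geq0}c_j=\E\Tr(A_1A_1^*)^{-1}=n^2/r.
\]
Put $\alpha=\bar z_1w_1+\bar z_2w_2$ and $t=|\alpha|^2$. By Mehler's formula,
\[
\mathcal K(z,w):=\E\Tr R(z)R(w)^*=\sum_jc_j\,\bar\alpha^j\alpha^{j+1}.
\]
Let $\beta=z_2w_1-z_1w_2$, so that $|\beta|^2=1-t$, and let $\bar\partial$ be
the vector field conjugate to $\partial$. Both $\partial_z$ and
$\bar\partial_w$ annihilate $\bar\alpha$, while $\partial_z\alpha=\beta$,
$\bar\partial_w\alpha=-\bar\beta$ and $\bar\partial_w\beta=\bar\alpha$. Thus
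\[
\bar\partial_w\partial_z(\bar\alpha^l\alpha^{l+1})
=(l+1)\,\bar\alpha\,\bigl((l+1)t^l-lt^{l-1}\bigr).
\]
Since $A$ and $B$ are independent and $t$ is uniform on $[0,1]$,
\[
\E\|Y\|_2^2=\iint\mathcal K\;\bar\partial_w\partial_z\mathcal K\,dz\,dw
=\sum_{j,l\geq0}c_jc_l\frac{(j+1)(l+1)}{(j+l+1)(j+l+2)}
\leq\frac12\Bigl(\sum_jc_j\Bigr)^2.
\]
The termwise computation is justified as follows. For $r\geq2$, the inverse
Wishart matrix has a finite second moment, so $R$ and $\partial S$ are square
integrable. The orthogonal projection on polynomials of bounded degree in the
Gaussian entries commutes with $\partial$, by Fubini's theorem. We may
therefore compute with truncated expansions and pass to the limit in $L^2$.
This proves \eqref{eq:inverse}.

The square model is obtained from $X$ by deleting $2nr+r^2$ columns. By
interlacing, it has at most $2nr+r^2+x\Tr(XX^*)^{-1}$ squared singular values
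in $[0,x]$. With $r\sim\eps n$, Lemma~\ref{lem:models} gives
\[
\nu_2([0,x))\leq2\eps+\eps^2+\frac{x}{2\eps^2}.
\]
For $x\leq1$, take $\eps=x^{1/3}$. For $x>1$, there is nothing to prove.
\end{proof}

\subsection{A triangular model}

Let $\zeta_1,\ldots,\zeta_n$ be independent uniform points of $S^3$, listed in
an order which may depend on their positions. Let $T$ be an independent pair
of strictly upper triangular Gaussian matrices, with entries of variance
$1/n$. From now on,
\[
A=\diag(\zeta_1,\ldots,\zeta_n)+T,\qquad
B=\diag(\zeta'_1,\ldots,\zeta'_n)+T',\qquad X=X(A,B),
\]
where $B$ is an independent copy of $A$. The matrix $X$ is upper triangular,
with diagonal entries $[\zeta_a,\zeta'_b]$. In particular,
\begin{equation}\label{eq:det}
n^{-2}\,\E\log\det(XX^*)=\int_0^1\log u\,du=-1.
\end{equation}

\begin{lemma}\label{lem:triangular}
We have $\int\log x\,d\nu_2(x)=-1$, and for every $y>0$,
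\[
\lim_{n\to\infty}n^{-2}\,\E\log\det\bigl(1+y(XX^*)^{-1}\bigr)
=\int\log(1+y/x)\,d\nu_2(x).
\]
\end{lemma}

\begin{proof}
We first check that the spectral distribution of $XX^*$ converges in
probability to $\nu_2$. A square Gaussian pair has a generalized Schur
decomposition $Q_1(\diag(v_a)+T)Q_2$, with $Q_1,Q_2$ unitary and $v_a\in\C^2$
\cite[Section 7.7]{GVL}. Up to phases, there is exactly one such decomposition
for each ordering of the lines $\C v_a$. Vary $Q_1$ and $Q_2$ by
skew-Hermitian matrices $\omega_1$ and $\omega_2$. For $b>a$, the entry
$(b,a)$ of the triangular pair changes by
$(\omega_1)_{ba}v_a+(\omega_2)_{ba}v_b$, plus terms which involve entries of
$\omega_1,\omega_2$ farther from the diagonal. So the Jacobian is
$\prod_{a<b}|[v_a,v_b]|^2$.

Consequently, for any rule which orders the lines, $T$ is Gaussian and
independent of the diagonal. Before ordering, the variables $n|v_a|^2$ are
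independent with law $\mathrm{Gamma}(n+1)$, and the lines $\C v_a$ form the
spherical ensemble \cite{Kr}. This is a determinantal process with uniform
intensity, so its empirical measure converges in probability to the uniform
measure. Take the $\zeta_a$ independent of the Gaussian pair, order the lines
by an optimal matching with the $\C\zeta_a$, and adjust the phases of the
rows. Then $n^{-1}\sum_a|v_a-\zeta_a|^2\to0$ in probability. Doing the same
for $B$, we find that $X$ is within Hilbert--Schmidt distance $o(n)$ of a
matrix with the singular values of the Gaussian model. The convergence follows
from Lemma~\ref{lem:models} and the Hoffman--Wielandt inequality for singular
values.

Since $\E\tr XX^*$ is bounded, we deduce that
\begin{equation}\label{eq:reg}
n^{-2}\,\E\log\det(y+XX^*)\to\int\log(y+x)\,d\nu_2(x).
\end{equation}
Together with \eqref{eq:det}, this gives $\int\log x\,d\nu_2\geq-1$. It
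remains to prove the reverse inequality; the second claim then follows by
subtracting \eqref{eq:det} from \eqref{eq:reg}.

For an invertible matrix $N$ with singular values $\sigma_i$, put
\[
g_\eta(N)=\sum_i\log\max(\eta,\sigma_i)
=\log|\det N|+\sum_i\log_+(\eta/\sigma_i).
\]
Fix $m$, let $n$ be a multiple of $m$, and cut $\{1,\ldots,n\}$ into $m$ equal
intervals. Let $P$ be the diagonal matrix equal to $m^j$ on the $j$th
interval. Then $\E\|PTP^{-1}\|_2^2\leq2n/m$. Hence
$\tilde X=(P\otimes P)X(P\otimes P)^{-1}$ and the diagonal part $\Delta$ of
$X$ satisfy $\E\|\tilde X-\Delta\|_2^2\leq Cn^2/m$. The matrices $X$ and
$\tilde X$ have the same determinant, and
$\sigma_i(X)\geq m^{-2m}\sigma_i(\tilde X)$. Using the Hoffman--Wielandt
inequality again,
\[
g_{\eta m^{-2m}}(X)\leq g_\eta(\tilde X)
\leq g_\eta(\Delta)+\eta^{-1}n\|\tilde X-\Delta\|_2.
\]
We take expectations, divide by $n^2$ and let $n\to\infty$, to obtain
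\[
\frac12\int\log x\,d\nu_2(x)
\leq\int_0^1\log\max(\eta,\sqrt u)\,du+\frac{C}{\eta\sqrt m}.
\]
Let $m\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Collapsing the eigenvalues}\label{sec:collapse}

Fix $K\geq4$ and $0<\eps\leq K^{-2}$. In the rest of this section and in the
Appendix, $C$ and $C_1$ denote absolute constants, independent of $K$, $\eps$
and $n$. The value of $C$ may change from line to line.

Choose a maximal family $z_1,\ldots,z_J\in S^3$ such that
$\rho_{jl}:=\rho(z_j,z_l)\geq K\sqrt\eps$ for $j\neq l$. The balls of radius
$K\sqrt\eps$ around these points cover the sphere. By comparing areas, a ball
of radius $s\geq K\sqrt\eps$ contains at most $9s^2/(K^2\eps)$ of them. Hence
\begin{equation}\label{eq:net}
J\geq\frac1{K^2\eps},\qquad
\sum_{l\neq j}\Bigl(\frac{\sqrt\eps}{\rho_{jl}}\Bigr)^3\leq\frac{C}{K^3}.
\end{equation}
The discs $D_j=\{\zeta:\rho(\zeta,z_j)\leq\sqrt\eps\}$ are disjoint and have
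measure $\eps$. We list first the points $\zeta_a$ which lie in $D_1$, then
those in $D_2$, and so on, and last the points outside all the discs. Let
$I_j=\{a:\zeta_a\in D_j\}$ and $r_j=|I_j|$. We call \textit{groups} the
intervals $I_1,\ldots,I_J$ and the remaining singletons. Primes refer to the
same objects for $B$.

For $a\in I_j$, write $\zeta_a=p_az_j+q_az_j^\perp$, so that
$|q_a|\leq\sqrt\eps$. For $t\in\C$, define $A(t)$ from $A$ by two changes:
\begin{itemize}
\item for $a\in I_j$, replace $\zeta_a$ by $\zeta_a(t)=p_az_j+tq_az_j^\perp$;
\item for $a,b$ in the same interval $I_j$, replace $T_{ab}$ by $t^2T_{ab}$.
\end{itemize}
For the other indices, we set $\zeta_a(t)=\zeta_a$. Define $B(t)$ in the same
way, and let $X(t)=X(A(t),B(t))$. If $|t|=1$, then $X(t)$ has the same law as
$X$.

The triangular matrix $[A(0),z_j]$ vanishes on the block $I_j\times I_j$, and
its other diagonal entries are nonzero. So there are unique matrices $L_j$ and
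$R_j$, of sizes $r_j\times n$ and $n\times r_j$, which equal the identity on
$I_j$ and satisfy
\[
L_j[A(0),z_j]=0,\qquad[A(0),z_j]R_j=0.
\]
The columns of $L_j$ before $I_j$ and the rows of $R_j$ after $I_j$ are zero.

\begin{lemma}\label{lem:residue}
Almost surely, $Y(t)=tX(t)^{-1}$ is holomorphic in a neighborhood of the
closed unit disc, and
\[
Y(0)=\sum_{j=1}^J(R_j\otimes R'_j)\,\Delta_j^{-1}\,(L_j\otimes L'_j),
\]
where each $\Delta_j$ is diagonal and $\|\Delta_j\|\leq2\sqrt\eps$.
\end{lemma}

\begin{proof}
For $(a,b)\in I_j\times I'_j$, the diagonal entry $[\zeta_a(t),\zeta'_b(t)]$
of $X(t)$ equals $t(p_aq'_b-q_ap'_b)$. Let $t\Delta_j$ be the diagonal matrix
formed by these entries; almost surely, $\Delta_j$ is invertible. For
$|t|\leq1$, each moving line $\C\zeta_a(t)$ stays in its own disc, so the
other diagonal entries do not vanish. Thus the only zero of $\det X(t)$ in the
closed disc is $t=0$, and its order is $N=\sum_jr_jr'_j$.

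Let $\bR_0$ have the column blocks $R_j\otimes R'_j$, and let $\bL_0$ have the
row blocks $L_j\otimes L'_j$. Both have rank $N$, by their triangular form. By
\eqref{eq:rotate}, we have $X(0)\bR_0=0$ and $\bL_0X(0)=0$. The dimension of
$\ker X(0)$ is at most the order of the zero of the determinant, and in case
of equality the pole of $X(t)^{-1}$ is simple. This is the case here.
Expanding $X(t)Y(t)=Y(t)X(t)=t$ to first order gives
\[
Y(0)=\bR_0\bigl(\bL_0\dot X(0)\bR_0\bigr)^{-1}\bL_0,
\qquad\dot X(0)=X(\dot A(0),B(0))+X(A(0),\dot B(0)).
\]
If $j\neq l$, each component of $A(0)$ is a linear combination of $[A(0),z_j]$
and $[A(0),z_l]$. Hence $L_jA(0)R_l=0$, and likewise $L'_jB(0)R'_l=0$. So
$\bL_0\dot X(0)\bR_0$ is block diagonal. Finally, for any upper triangular
matrix $M$, the product $L_jMR_j$ is the block of $M$ on $I_j\times I_j$. It
follows that the $j$th diagonal block of $\bL_0\dot X(0)\bR_0$ is $\Delta_j$.
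\end{proof}

The matrices $\Delta_j^{-1}$ contribute a factor $\eps^{-1/2}$ to $Y(0)$. The
next lemma shows that the null vectors contribute a further factor
$\eps^{-1}$, and that different discs interfere little. Its proof is in the
Appendix. We write $\E_T$ for the expectation given the diagonals.

\begin{lemma}\label{lem:overlaps}
There are positive numbers $P_j,Q_j$, depending only on the diagonal of $A$,
such that $\tilde L_j=P_j^{-1/2}L_j$ and $\tilde R_j=Q_j^{-1/2}R_j$ satisfy
$\E_T\|\tilde L_j\|_2^2=\E_T\|\tilde R_j\|_2^2=r_j$. Moreover, with
probability tending to one as $n\to\infty$, the following hold for all $j$ and
all $l\neq j$:
\begin{enumerate}
\item $P_jQ_j\geq1/(C\eps)$;
\item $\E_T\|\tilde L_j\tilde L_j^*\|_2^2\leq C\eps n$ and
$\E_T\|\tilde R_j^*\tilde R_j\|_2^2\leq(1+CK^{-3})\eps n$;
\item $\E_T\|\tilde L_j\tilde L_l^*\|_2^2$ and
$\E_T\|\tilde R_j^*\tilde R_l\|_2^2$ are at most
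$C(\sqrt\eps/\rho_{jl})^{3/2}\eps n$.
\end{enumerate}
\end{lemma}

\subsection{The lower bound}

\begin{proposition}\label{prop:lower}
There is a constant $\kappa>0$ such that, for all sufficiently small $y>0$,
\[
\int\log(1+y/x)\,d\nu_2(x)\geq\kappa y^{1/3}.
\]
\end{proposition}

\begin{proof}
Let $\bR$ have the column blocks $\tilde R_j\otimes\tilde R'_j$, and let $\bL$
have the row blocks $\tilde L_j\otimes\tilde L'_j$. By the law of large
numbers, $N/(J\eps^2n^2)\to1$ in probability. We work on an event, of
probability tending to one, on which this ratio is within $K^{-3}$ of $1$ and
Lemma~\ref{lem:overlaps} applies to $A$ and $B$. By Lemma~\ref{lem:residue},
\[
Y(0)=\bR\Lambda\bL,
\]
where $\Lambda$ is diagonal, with entries of modulus at least $\eps^{-3/2}/C$.
The independence of $A$ and $B$, together with \eqref{eq:net}, gives
\begin{gather*}
\E_T\Tr\bL\bL^*=\E_T\Tr\bR^*\bR=N,\\
\E_T\|\bL\bL^*\|_2^2\leq C_1N,\qquad
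\E_T\|\bR^*\bR\|_2^2\leq(1+C_1K^{-3})N.
\end{gather*}
Let $N_L$ and $N_R$ be the numbers of eigenvalues in $[1/2,\infty)$ of the
$N\times N$ matrices $\bL\bL^*$ and $\bR^*\bR$. We apply the Paley--Zygmund
and Chebyshev inequalities to their mean spectral measures:
\[
\E_TN_L\geq\frac N{4C_1},\qquad\E_T(N-N_R)\leq\frac{4C_1N}{K^3}.
\]
Now fix $K\geq4$ with $K^3\geq32C_1^2$. Then $\E_T(N_L+N_R-N)\geq N/(8C_1)$.

There is a subspace of dimension $N_L$ on which $|\bL v|\geq|v|/\sqrt2$. The
vectors $v$ for which $\Lambda\bL v$ lies in the spectral subspace
$\{\bR^*\bR\geq1/2\}$ have codimension at most $N-N_R$ in it. Therefore $Y(0)$
has at least $N_L+N_R-N$ singular values which are at least
$\eps^{-3/2}/(2C)$. Since $J\eps^2\geq\eps/K^2$, there is an absolute constant
$\kappa>0$ such that
\[
\liminf_{n\to\infty}n^{-2}\,\E\log\det\bigl(1+\eps^3Y(0)^*Y(0)\bigr)
\geq\kappa\eps.
\]

By the Cauchy--Binet formula, $\det(1+\eps^3Y(t)^*Y(t))$ is a sum of squared
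moduli of holomorphic functions. Its logarithm is thus subharmonic, and its
value at $0$ is at most its mean on the unit circle. For $|t|=1$, the matrix
$Y(t)^*Y(t)$ has the law of $(XX^*)^{-1}$. Hence
\[
\E\log\det\bigl(1+\eps^3(XX^*)^{-1}\bigr)
\geq\E\log\det\bigl(1+\eps^3Y(0)^*Y(0)\bigr).
\]
We conclude by Lemma~\ref{lem:triangular}, with $y=\eps^3$.
\end{proof}

We can now finish the proofs of the results stated in the Introduction.

\begin{proof}[Proof of Theorem~\ref{thm:main} for $d=2$]
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, write
\[
\int\log(1+y/x)\,d\nu_2(x)=\int_0^\infty\nu_2([0,yu])\,\frac{du}{u(1+u)}.
\]
By Proposition~\ref{prop:upper}, there is an absolute constant $u_0>1$ such
that the values of $u$ outside $[1/u_0,u_0]$ contribute at most
$\kappa y^{1/3}/2$. Proposition~\ref{prop:lower} then gives
\[
\nu_2([0,u_0y])\,\log(1+u_0)\geq\kappa y^{1/3}/2
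\]
for small $y$. By monotonicity, the bound extends to $0<x\leq1$ with a smaller
constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:meander}]
We have $\mathsf M_d(-t)=\int(1+tx)^{-1}d\nu_d(x)$. For $d\geq3$, apply
Theorem~\ref{thm:three} with $\eta=t^{-1/2}$. For $d=2$, write this integral
as $\int_0^\infty\nu_2([0,u/t])(1+u)^{-2}du$ and use Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere} for $d\leq2$]
Suppose that $U$ exists. If $d=1$, then $s_1$ is invertible, which is false.
If $d=2$, Lemma~\ref{lem:bounded} gives
$\nu_2([0,\eta^2])\leq2\eta\,\tau(U_\eta)=O(\eta)$, which contradicts
Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The Cauchy transform of $\mu_2$ is of exact order $y^{-2/3}$ at the point
$-y$, as $y\to0$. It therefore satisfies no equation of degree at most two
over $\C(z)$. This excludes, as answers to \cite[Question 6.7]{CN} for $c=1$
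and $d=2$, all the deformations of the free Poisson law whose Jacobi
parameters are eventually periodic.
\end{remark}

\begin{question}
Does $x^{-1/3}\mu_2([0,x])$ have a limit as $x\to0$, and if so, what is it?
\end{question}

\section*{Appendix}

This appendix contains the proof of Lemma~\ref{lem:overlaps}. It is a block
version of the recursion for eigenvectors of a Schur form, used by Chalker and
Mehlig \cite{CM} and by Bourgade and Dubach \cite{BD} for the Ginibre
ensemble.

\begin{proof}[Proof of Lemma~\ref{lem:overlaps}]
For $a\notin I_j$ and for a group $I\neq I_j$, put
\[
\gamma_j(a)=\frac1{\sqrt n\,[\zeta_a(0),z_j]},\qquad
\theta_j(I)=\sum_{a\in I}|\gamma_j(a)|^2.
\]
We define $P_j$ as the product of the numbers $1+\theta_j(I)$ over the groups
after $I_j$, and $Q_j$ as the same product over the groups before $I_j$.

We first treat the left null vectors. If $a$ belongs to a group $I$ after
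$I_j$, the column $a$ of $L_j$ is
\[
L_j(a)=-\gamma_j(a)\sum_{b\text{ before }I}L_j(b)\,\sqrt n\,[T_{ba},z_j].
\]
Let $j\leq l$, let $I$ be a group after $I_l$, and put
$S_{jl}=\sum_{b\text{ before }I}L_j(b)L_l(b)^*$. Condition on the diagonal and
on the columns of $T$ before $I$. The pairs $(u,v)=(L_j(a),L_l(a))$, for
$a\in I$, are then independent complex Gaussian vectors, with
\[
\E|u|^2=|\gamma_j(a)|^2\Tr S_{jj},\qquad\E uv^*=\omega_aS_{jl},\qquad
|\omega_a|\leq|\gamma_j(a)\gamma_l(a)|.
\]
The first formula, used with $l=j$, shows that $\E_T\|L_j\|_2^2=P_jr_j$. By
Wick's formula,
\[
\E|u|^2|v|^2=|\gamma_j(a)\gamma_l(a)|^2\Tr S_{jj}\Tr S_{ll}
+|\omega_a|^2\|S_{jl}\|_2^2.
\]
Let $\phi=\E_T\|S_{jl}\|_2^2$ and $\psi=\E_T[\Tr S_{jj}\Tr S_{ll}]$, so that
$\phi\leq\psi$. Let $\phi^+$ and $\psi^+$ be the same quantities after the
group $I$ has been added, and put
$k(I)=\sum_{a\in I}|\gamma_j(a)\gamma_l(a)|^2$. By the Cauchy--Schwarz
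inequality, $|1+\sum_a\omega_a|^2\leq(1+\theta_j(I))(1+\theta_l(I))$. We
obtain
\begin{align*}
\phi^+&\leq(1+\theta_j(I))(1+\theta_l(I))\,\phi+k(I)\psi,\\
\psi^+&\leq(1+\theta_j(I))(1+\theta_l(I))\,\psi+k(I)\psi.
\end{align*}
Divide $\phi$ and $\psi$ by the partial products defining $P_jP_l$. Just after
the group $I_l$, the normalized value of $\psi$ is $r_jr_l$. That of $\phi$ is
$r_j$ if $j=l$, and it is at most $\theta_j(I_l)r_j$ if $j<l$. Iterating the
two inequalities gives
\begin{equation}\label{eq:overlap}
\E_T\|\tilde L_j\tilde L_l^*\|_2^2\leq r_jr_l(e^{k_{jl}}-1)+
\begin{cases}
r_j,&\text{if }j=l,\\
\theta_j(I_l)r_j,&\text{if }j<l,
\end{cases}
\end{equation}
where $k_{jl}$ is the sum of $k(I)$ over the groups after $I_l$. For the right
null vectors, the same argument applies with the order reversed. It gives
$\E_T\|R_j\|_2^2=Q_jr_j$, and it gives \eqref{eq:overlap} for
$\tilde R_j^*\tilde R_l$, with the roles of $j$ and $l$ exchanged and with the
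sum taken over the groups before $I_j$.

We now let $n\to\infty$ with $K$ and $\eps$ fixed. There are finitely many
sums to estimate, and each obeys the law of large numbers. In particular,
$r_j/n\to\eps$ and $k_{jl}=O(1/n)$. For $\zeta\notin D_j$, the number
$|[\zeta(0),z_j]|$ differs from $\rho(\zeta,z_j)$ by at most $\sqrt\eps$, and
it differs only if $\rho(\zeta,z_j)\geq3\sqrt\eps$. Hence
\[
\tfrac12\rho(\zeta,z_j)\leq|[\zeta(0),z_j]|\leq\rho(\zeta,z_j)+\sqrt\eps,
\qquad\lim\theta_j(I_l)\leq C\eps/\rho_{jl}^2.
\]

For (2), the sum for the left null vectors satisfies
\[
\lim\eps nk_{jj}\leq16\eps\int_\eps^1\frac{du}{u^2}\leq16.
\]
For the right null vectors, only the other discs come before $I_j$. The
corresponding limit is thus at most
$C\sum_{l\neq j}\eps^2/\rho_{jl}^4\leq CK^{-3}$, by \eqref{eq:net}.

For (3), split the sphere according to which of $z_j$ and $z_l$ is nearer to
$\zeta$, and let $u$ be the squared distance to the nearer point. The squared
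distance to the other point is at least $\max(u,\rho_{jl}^2/4)$. For both the
left and the right null vectors, we get
\[
\lim\eps nk_{jl}\leq32\eps\int_\eps^1\frac{du}{u\max(u,\rho_{jl}^2/4)}
\leq\frac{C\eps}{\rho_{jl}^2}\log\frac{\rho_{jl}^2}{\eps}
\leq C\Bigl(\frac{\sqrt\eps}{\rho_{jl}}\Bigr)^{3/2}.
\]
Inserting these bounds in \eqref{eq:overlap} proves (2) and (3).

For (1), we use $\log(1+\theta)\geq\theta-\theta^2$. We have
\[
\lim\sum_{I\neq I_j}\theta_j(I)
\geq\int_\eps^1\frac{du}{(\sqrt u+\sqrt\eps)^2}\geq\log\frac1\eps-4,
\qquad
\lim\sum_{I\neq I_j}\theta_j(I)^2
\leq C\sum_{l\neq j}\frac{\eps^2}{\rho_{jl}^4}\leq C,
\]
since the singletons contribute $O(1/n)$ to the second sum. Therefore
$\log(P_jQ_j)\geq\log(1/\eps)-C$, with probability tending to one.
\end{proof}

\end{document}
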